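\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\allowdisplaybreaks

\title{Sharp Noise-Free Data Requirements for Continuous-Time Linear Quadratic Output Feedback Control with Substitute States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the data requirement of data-enabled policy and value iteration can be reduced. For a continuous-time plant with $n$ states, $m$ inputs and $p$ outputs, the algorithms of Xie, Ni, Yang and Xu use at least $(m+2)n$ samples of an input-output filter. Two sharp results are proved for noise-free data from controllable and observable plants of known order.
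First, take the same filter with real poles, and consider methods that see the samples but not the input between them. For every plant with observability index $\ell$, the least number of samples that determines an optimal gain is exactly $\lceil (n+(m+1)\ell)/(n-\ell+1)\rceil$, and almost every sum of $(m+1)n$ sinusoids attains it. Thus $(m+2)n$ cannot be improved for any single-output plant, whereas $m+3$ samples suffice for generic multi-output plants of every order.
Second, for a positive definite output weight and any fixed linear filter, the optimal value matrix determines the plant and its initial state up to the choice of one $p\times p$ orthogonal matrix. Consequently, a method that returns this matrix on an open set of plants and initial states needs at least $(m+p+1)n-p(p-1)/2$ continuous real measurements, even if it knows the whole input. For the filter above, a continuous measurement map attains this number on an open dense set.
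\end{abstract}

\section{Introduction}\label{sec1}
The linear quadratic regulator (LQR) is a standard test of what can be learned about a controller from data. When the state is not measured, it is usually replaced by a substitute state, computed from inputs and outputs by a filter that does not depend on the plant. A value matrix and a gain are then learned on the substitute state. Successive methods have needed less and less data, which raises the question of where this progress must stop.

In discrete time, the informativity framework answers several such questions. The work in \cite{Inform} shows that input-state data determine the LQR gain only if they determine the plant, apart from one degenerate case. The works in \cite{Beyond,Shortest} characterize the input-output trajectories that identify a plant and construct a shortest one, and \cite{Mosaic} extends the fundamental lemma to collections of short trajectories.

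In continuous time, the work in \cite{Song} compares the interval data required by LQR algorithms and by identification. For output feedback, the literature mainly gives sufficient conditions. The filter-based iterations of \cite{Rizvi,Huang} solve regressions whose number of unknowns is quadratic in $(m+p)n$. The recent reductions in \cite{Chen1,Chen2} replace $(m+p)n$ by $(m+1)n$. The stabilizing designs in \cite{Bosso,Gao} use rank conditions that require more than $n$ samples. Xie, Ni, Yang and Xu \cite{Source} use a filter that includes a replica of the observation error, remove its redundant directions by a QR decomposition, and solve the iteration equations directly. They need a data matrix of rank $(m+2)n$, and hence at least $(m+2)n$ samples. All these requirements grow with the plant order.

This paper addresses two questions, in Sections \ref{sec3} and \ref{sec4}, respectively:
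\begin{itemize}
\item How many samples of the filter of \cite{Source} determine an optimal gain?
\item How much must any method measure in order to return the optimal value matrix?
\end{itemize}
The first answer rests on the observation that one sample of the filter is a short trajectory of a discrete-time system with the plant's own matrices. If the observability index is $\ell$, it contains $n-\ell+1$ usable windows, whereas \cite{Source} treats it as one column. Obtaining several equations from one instant by lengthening a filter chain is classical in identification \cite{Saha}. Here the filter is unchanged, and the extra equations come from the redundancy that the QR step discards. The second answer rests on a Gram identity implied by the Riccati equation. Related questions have been studied for plants that share an LQG controller \cite{DeBruyne} and for the information lost by value functions in policy evaluation \cite{Russo}.

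The contributions, for noise-free data and under Assumption \ref{as1}, are as follows.
\begin{itemize}
\item Suppose that $n$ is known, the filter poles are real, and the method sees only the samples. The samples then determine an optimal gain if and only if they pass an explicit rank test (Theorem \ref{thm1}). For every plant and initial state, the least number of samples that can pass it is
\begin{equation}\label{Tstar}
T^*=\left\lceil\frac{n+(m+1)\ell}{n-\ell+1}\right\rceil ,
\end{equation}
and a random input chosen without knowledge of the plant attains $T^*$ with probability one (Theorem \ref{thm2}). This equals $(m+2)n$ when $p=1$. It is at most $m+3$ for generic plants with $p\ge2$.

\item Suppose that the output weight is positive definite. For any fixed linear filter, the plants and initial states that share an optimal value matrix are, up to similarity, labeled injectively by $p\times p$ orthogonal matrices, even if their orders differ (Theorem \ref{thm3}). A method that returns this matrix from continuous measurements, on an open set, can therefore save at most $p(p-1)/2$ of the $(m+p+1)n$ real numbers that specify the plant and initial state. This is sharp for the filter of \cite{Source} (Theorem \ref{thm4}).
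\end{itemize}

\textbf{Notation.} The symbol $\col(\cdot)$ denotes vertical stacking, $H^\dagger$ the Moore--Penrose inverse, $H^{\mathsf H}$ the conjugate transpose, and $O(p)$ the orthogonal group. Write $\partial=d/dt$, $(f*g)(t)=\int_0^tf(r)g(t-r)\,dr$, and $\mathcal O_h=\col(C,CA,\dots,CA^{h-1})$. A property is generic if it holds on an open dense set.

\section{Problem Formulation and Preliminaries}\label{sec2}
This section fixes the plants, the filters, and the meaning of determining a controller from data.

\subsection{Plants and Cost}
Consider the system and cost
\begin{equation}\label{sys}
\dot x_t=Ax_t+Bu_t,\quad y_t=Cx_t,\qquad J=\int_0^\infty\left(y_t^\top Qy_t+u_t^\top Ru_t\right)dt,
\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Inputs are piecewise continuous. The weights $Q\succeq0$ and $R\succ0$ are known, while $A$, $B$, $C$ and $x_0$ are not. The standing assumption is that of \cite{Source}.

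\begin{assumption}\label{as1}
The pair $(A,B)$ is controllable, the pair $(A,Q^{1/2}C)$ and hence $(A,C)$ is observable, and $C$ has full row rank.
\end{assumption}

An \emph{instance} of order $n$ is a tuple $\theta=(A,B,C,x_0)$ satisfying Assumption \ref{as1}. Instances are \emph{similar} if they differ by a change of state basis. Put
$$\bar B:=[B,x_0],\qquad M_j:=CA^j\bar B\quad(j\ge0).$$
Since $(A,\bar B,C)$ is minimal, two instances are similar if and only if all their Markov parameters $M_j$ agree. The observability index $\ell$ is the least $h$ with $\rank\mathcal O_h=n$. It satisfies $\lceil n/p\rceil\le\ell\le n-p+1$, and generically $\ell=\lceil n/p\rceil$.

The optimal control is $u_t=-K_xx_t$ with $K_x=R^{-1}B^\top P$, where $P\succ0$ is the stabilizing solution of
\begin{equation}\label{ARE}
A^\top P+PA+C^\top QC-PBR^{-1}B^\top P=0.
\end{equation}
Let $G(s)=C(sI-A)^{-1}B$ and $\Delta(s)=I+K_x(sI-A)^{-1}B$. Kalman's return difference equality \cite{AM} states that, at imaginary points that are not eigenvalues of $A$,
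\begin{equation}\label{Kalman}
\Delta^{\mathsf H}R\,\Delta=R+G^{\mathsf H}QG.
\end{equation}

\subsection{Substitute States}
A \emph{linear filter} is a system
\begin{equation}\label{filter}
\dot\eta_t=\mathcal A_s\eta_t+\mathcal B^uu_t+\mathcal B^yy_t
\end{equation}
of any finite dimension, whose matrices and initial state $\eta_0$ are known and independent of the instance.

Let $\Lambda(s)=s^n+a_{n-1}s^{n-1}+\dots+a_0$ be Hurwitz, let $A_s$ be its companion matrix with last row $-[a_0,\dots,a_{n-1}]$, and let $b_s=\col(0,\dots,0,1)$. The \emph{standard filter} has $\mathcal A_s=I_{m+p+1}\otimes A_s$. Each component of $u$ and $y$ drives one block through $b_s$, starting from zero. The last block, the error replica, is unforced and starts from $b_s$. This is the filter of \cite{Source}, up to a known change of basis in the replica.

For a linear filter, let $\mathcal V_\theta$ be the span of $\col(x_t,\eta_t)$ over all inputs and all $t\ge0$. It is the smallest invariant subspace of the cascade \eqref{sys}, \eqref{filter} that contains its initial state and the columns of its input matrix. Hence it is spanned by the columns of $\col(X_j,Z_j)$, $j\ge0$, where
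\begin{equation}\label{XZ}
X_j=A^j\bar B,\qquad Z_0=[\mathcal B^u,\eta_0],\qquad Z_{j+1}=\mathcal A_sZ_j+\mathcal B^yM_j.
\end{equation}

\begin{definition}\label{def1}
A matrix $K$ is an \emph{optimal gain} for $\theta$ if $K\eta=K_xx$ for all $\col(x,\eta)\in\mathcal V_\theta$. A symmetric matrix $\Sigma$ is a \emph{value matrix} for $\theta$ if $\eta^\top\Sigma\eta=x^\top Px$ for all $\col(x,\eta)\in\mathcal V_\theta$.
\end{definition}

Thus $u=-K\eta$ is optimal from whichever state an experiment has reached. Both notions are invariant under similarity. The targets of the algorithms in \cite{Source}, composed with the projection used there, are an optimal gain and a value matrix in this sense. Assertion (b) below is the state parameterization used in \cite{Source}, with a short proof for completeness.

\begin{lemma}\label{le1}
\begin{itemize}
\item[\textup{(a)}] For any linear filter, if $\Sigma$ is a value matrix for $\theta$, then $R^{-1}(\mathcal B^u)^\top\Sigma$ is an optimal gain for $\theta$.
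\item[\textup{(b)}] For the standard filter, choose $L$ such that $F=A-LC$ has characteristic polynomial $\Lambda$. There is a matrix $S$, depending only on $(F,L,B,x_0)$, such that $x=S\eta$ on $\mathcal V_\theta$. In particular, $S^\top PS$ is a value matrix.
\end{itemize}
\end{lemma}
\begin{proof}
The columns of $\col(B,\mathcal B^u)$ lie in $\mathcal V_\theta$. Polarization gives $(\mathcal B^u)^\top\Sigma\eta=B^\top Px$ on $\mathcal V_\theta$, which proves (a).

For (b), the pair $(A_s,b_s)$ is controllable and $\Lambda(F)=0$. Hence, for each $b\in\mathbb R^n$, there is a unique $S(b)$ with $S(b)A_s^jb_s=F^jb$ for all $j\ge0$. Concatenate the matrices $S(b)$ as $b$ runs through the columns of $[B,L,x_0]$. The result satisfies $S\mathcal A_s=FS$ and $S[\mathcal B^u,\mathcal B^y,\eta_0]=[B,L,x_0]$. Therefore $e=x-S\eta$ obeys $\dot e=Fe$ with $e_0=0$.
\end{proof}

\subsection{Informative Data}
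Given times $0\le t_1<\dots<t_T$, the \emph{data} are
$$\mathcal D=(t_k,u_{t_k},y_{t_k},\eta_{t_k})_{k=1}^T.$$
They determine $\dot\eta_{t_k}$ through \eqref{filter}, and hence every data matrix of the algorithms in \cite{Source}. An instance of order $n$ is \emph{consistent} with $\mathcal D$ if it produces $\mathcal D$ under some input. Following \cite{Inform}, call $\mathcal D$ \emph{informative} if one gain is optimal for all consistent instances. A method that sees only $\mathcal D$ and $n$, and is valid for arbitrary inputs, can guarantee an optimal gain only on informative data. The off-policy algorithms of \cite{Source} are methods of this kind.

\begin{problem}\label{P1}
For each instance, find the least $T$ for which some input and some sampling times give informative data.
\end{problem}

\begin{problem}\label{P2}
Find the least number of real measurements, depending continuously on the instance but otherwise arbitrary, from which a value matrix can be computed on an open set of instances.
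\end{problem}

\section{The Exact Number of Samples}\label{sec3}
This section solves Problem \ref{P1} under the following assumption, which holds in all experiments of \cite{Source}.

\begin{assumption}\label{as2}
The filter is the standard one, and the roots of $\Lambda$ are real.
\end{assumption}

Real roots are used only through a classical consequence of Rolle's theorem:
\begin{equation}\label{Rolle}
\text{a nonzero solution of }\Lambda(\partial)f=0\text{ has at most }n-1\text{ real zeros, counted with multiplicity.}
\end{equation}

\subsection{Data Characteristics of One Sample}
Let $\chi$ be the impulse response of $1/\Lambda(s)$, and define
$$z=\chi*u,\qquad w=\chi*y,\qquad v=\col(z,\chi).$$
The entries of $\eta_t$ are the entries of $v^{(j)}(t)$ and $w^{(j)}(t)$ for $0\le j<n$. Moreover, $w^{(n)}=y-\sum_{j<n}a_jw^{(j)}$. The $k$-th sample is therefore equivalent to $t_k$, $u_{t_k}$ and the two sequences
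$$v_{k,j}=\col(z_{k,j},\chi^{(j)}(t_k)):=v^{(j)}(t_k)\quad(0\le j<n),\qquad w_{k,j}:=w^{(j)}(t_k)\quad(0\le j\le n).$$
The next lemma describes all the constraints that an instance places on them.

\begin{lemma}\label{le2}
Let $\mathcal D$ be a list of samples with the correct replica entries, and with $\eta_{t_1}=\eta_0$ if $t_1=0$. An instance $\theta$ is consistent with $\mathcal D$ if and only if, for every $k$, there are vectors $\xi_{k,0},\dots,\xi_{k,n}$ such that
\begin{equation}\label{DT}
\xi_{k,j+1}=A\xi_{k,j}+\bar Bv_{k,j}\quad(0\le j<n),\qquad w_{k,j}=C\xi_{k,j}\quad(0\le j\le n).
\end{equation}
In that case these vectors are unique, and a smooth input produces $\mathcal D$.
\end{lemma}
\begin{proof}
For any input, the signal $\xi=\chi*x$ satisfies $\dot\xi=\chi*\dot x+\chi x_0$, that is,
\begin{equation}\label{xi}
\dot\xi=A\xi+Bz+x_0\chi,\qquad \xi(0)=0,\qquad w=C\xi.
\end{equation}
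Differentiating gives \eqref{DT} with $\xi_{k,j}=\xi^{(j)}(t_k)$. Uniqueness follows from observability.

Conversely, assume \eqref{DT}. If $t_1=0$, then $v_{1,j}=0$ for $j\le n-2$ and $w_{1,j}=0$ for $j\le n-1$, so $\xi_{1,0}=0$. Choose a smooth $z$ such that
$$z^{(j)}(0)=0,\quad z^{(j)}(t_k)=z_{k,j}\quad(j<n),\qquad(\Lambda(\partial)z)(t_k)=u_{t_k}.$$
Since $(A,B)$ is controllable, smooth inputs supported inside a given open interval can produce any change of the state at its right end. Add such corrections to $z$ in the successive gaps between $0,t_1,\dots,t_T$, so that the solution of \eqref{xi} has $\xi(t_k)=\xi_{k,0}$ for every $k$. The input $u=\Lambda(\partial)z$ then satisfies $\chi*u=z$. By the first paragraph, it reproduces every $w_{k,j}$.
\end{proof}

For $1\le h\le n$, define three matrices with one column for each pair $(k,j)$, where $1\le k\le T$ and $0\le j\le n-h$:
\begin{align*}
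H_h&=\big[\col(v_{k,j},\dots,v_{k,j+h-1},w_{k,j},\dots,w_{k,j+h-1})\big],\qquad H_h^+=\big[w_{k,j+h}\big],\\
\Gamma_h&=\big[\col(v_{k,j},\dots,v_{k,j+h-1},\xi_{k,j})\big].
\end{align*}
The first two are computed from the data. The third refers to a consistent instance and has $n+(m+1)h$ rows. By \eqref{DT},
\begin{equation}\label{factor}
H_h=\mathcal M_h\Gamma_h,\qquad H_h^+=\mathcal M_h^+\Gamma_h,\qquad\mathcal M_h=\begin{bmatrix}I&0\\ \mathcal T_h&\mathcal O_h\end{bmatrix},
\end{equation}
where $\mathcal T_h$ is block Toeplitz in the Markov parameters and $\mathcal M_h^+=[M_{h-1},\dots,M_0,CA^h]$. Consequently,
\begin{equation}\label{test}
\rank H_h=n+(m+1)h
\end{equation}
holds if and only if $h\ge\ell$ and $\Gamma_h$ has full row rank. For $h=n$, this is the rank condition of \cite{Source}.

\subsection{A Necessary and Sufficient Rank Test}
Suppose that $\Gamma_\ell$ has a left null vector. That is, for some row vectors $\alpha,\beta_0,\dots,\beta_{\ell-1}$,
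\begin{equation}\label{null}
\alpha\xi_{k,j}+\sum_{i=0}^{\ell-1}\beta_iv_{k,j+i}=0\qquad(1\le k\le T,\ 0\le j\le n-\ell).
\end{equation}
Let $\beta^u(s)$ consist of the first $m$ entries of $\sum_i\beta_is^i$. By the definition of $\ell$, there is $\zeta\ne0$ with $CA^r\zeta=0$ for $0\le r\le\ell-2$; if $\ell=1$, take any nonzero $\zeta$. For $\tau\in\mathbb R$, define
\begin{equation}\label{family}
A_\tau=A+\tau\zeta\alpha,\qquad\bar B_\tau=[B_\tau,x_{0,\tau}]=\bar B+\tau\sum_{i=0}^{\ell-1}A_\tau^i\zeta\beta_i,\qquad\theta_\tau=(A_\tau,B_\tau,C,x_{0,\tau}).
\end{equation}
Perturbations of this type are used for discrete-time identification in \cite{Beyond}. Since $A_\tau^r\zeta$ is a combination of $\zeta,\dots,A^r\zeta$,
\begin{equation}\label{hidden}
CA_\tau^r\zeta=0\qquad(0\le r\le\ell-2).
\end{equation}
The entries of $\theta_\tau$ are polynomials in $\tau$, and Assumption \ref{as1} holds at $\tau=0$. It therefore holds for all but finitely many $\tau$. Call these values \emph{admissible}.

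\begin{lemma}\label{le3}
If \eqref{null} holds, then $\theta_\tau$ is consistent with $\mathcal D$ for every admissible $\tau$.
\end{lemma}
\begin{proof}
Fix $k$, omit it from the notation, and set $v_j=0$ for $j\ge n$. Define
$$\tilde\xi_0=\xi_0,\qquad\tilde\xi_{j+1}=A\tilde\xi_j+\bar Bv_j+\tau\zeta\Big(\alpha\tilde\xi_j+\sum_i\beta_iv_{j+i}\Big).$$
By \eqref{null} and induction, $\tilde\xi_j=\xi_j$ for $j\le n-\ell+1$. For the remaining $j\le n$, the difference $\tilde\xi_j-\xi_j$ is a combination of $\zeta,\dots,A^{\ell-2}\zeta$. Thus $C\tilde\xi_j=w_j$ for all $j\le n$. Next put
$$\pi_j=\sum_{i=0}^{\ell-1}\sum_{r=0}^{i-1}A_\tau^{i-1-r}\zeta\beta_iv_{j+r}.$$
Then $C\pi_j=0$ by \eqref{hidden}, and telescoping gives
$$\pi_{j+1}-A_\tau\pi_j=\sum_i\left(\zeta\beta_iv_{j+i}-A_\tau^i\zeta\beta_iv_j\right).$$
Hence $\xi_j'=\tilde\xi_j-\tau\pi_j$ satisfies $\xi'_{j+1}=A_\tau\xi_j'+\bar B_\tau v_j$ and $C\xi_j'=w_j$. Lemma \ref{le2} applies.
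\end{proof}

Different plants can share an optimal gain, as Section \ref{sec6_2} illustrates. Ambiguity of the plant is therefore not yet a lower bound for control. The next lemma supplies the missing step.

\begin{lemma}\label{le4}
If $(\alpha,\beta^u)\ne0$, then no gain is optimal for $\theta_\tau$ for all admissible $\tau$.
\end{lemma}
\begin{proof}
Define
$$f(s)=\alpha(sI-A)^{-1}B+\beta^u(s),\qquad g(s)=C(sI-A)^{-1}\zeta,\qquad\gamma(s)=\alpha(sI-A)^{-1}\zeta.$$
The row $f$ is nonzero: its polynomial part is $\beta^u$, and by controllability its strictly proper part vanishes only if $\alpha=0$. The column $Q^{1/2}g$ is nonzero by observability of $(A,Q^{1/2}C)$.

By \eqref{hidden}, $C(sI-A_\tau)^{-1}(s^iI-A_\tau^i)\zeta=0$ for $i<\ell$. The transfer matrix of $\theta_\tau$ is thus $G_\tau=C(sI-A_\tau)^{-1}(B+\tau\zeta\beta^u(s))$. The formulas for a rank-one update give
\begin{equation}\label{rankone}
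G_\tau=G+\frac{\tau}{1-\tau\gamma}\,gf,\qquad\det(sI-A_\tau)=(1-\tau\gamma)\det(sI-A).
\end{equation}

Suppose that $K$ is optimal for all admissible $\tau$, and let $\Delta_\tau$ be the return difference of $\theta_\tau$. Definition \ref{def1} and \eqref{XZ} imply
$$\Delta_\tau=I+K(sI-\mathcal A_s)^{-1}(\mathcal B^u+\mathcal B^yG_\tau)=\Delta_0+\frac{\tau}{1-\tau\gamma}\,\hat gf,\qquad\hat g:=K(sI-\mathcal A_s)^{-1}\mathcal B^yg.$$
The characteristic polynomial of $\theta_\tau$ under its optimal state feedback is therefore
$$\varphi_\tau=\det(sI-A_\tau)\det\Delta_\tau=\det(sI-A)\big[(1-\tau\gamma)\det\Delta_0+\tau f\,\mathrm{adj}(\Delta_0)\,\hat g\big].$$
This is affine in $\tau$. For admissible $\tau$ it is a monic Hurwitz polynomial of degree $n$, so its coefficients are positive. Admissible values are unbounded in both directions. It follows that $\varphi_\tau=\varphi_0$.

Take determinants in \eqref{Kalman}. At $s=\mathrm i\omega$, this yields
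\begin{equation}\label{contra}
|\varphi_0|^2=|\det(sI-A)|^2\,|1-\tau\gamma|^2\,\det\big(I+R^{-1/2}G_\tau^{\mathsf H}QG_\tau R^{-1/2}\big).
\end{equation}
Fix $\omega$ such that $\mathrm i\omega$ is not an eigenvalue of $A$ and $Q^{1/2}gf\ne0$ at $\mathrm i\omega$. The last factor in \eqref{contra} is at least $1+\Vert Q^{1/2}G_\tau R^{-1/2}\Vert^2$. Let $\tau\to\infty$. If $\gamma(\mathrm i\omega)\ne0$, the middle factor diverges. If $\gamma(\mathrm i\omega)=0$, the middle factor equals one and the last factor diverges by \eqref{rankone}. Both cases contradict \eqref{contra}.
\end{proof}

\begin{theorem}\label{thm1}
Under Assumptions \ref{as1} and \ref{as2}, let $\mathcal D$ be produced by an instance of order $n$ with observability index $\ell$. The following statements are equivalent.
\begin{itemize}
\item[\textup{(a)}] The data are informative.
\item[\textup{(b)}] Condition \eqref{test} holds for $h=\ell$.
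\item[\textup{(c)}] Condition \eqref{test} holds for some $h\in\{1,\dots,n\}$.
\item[\textup{(d)}] All consistent instances are similar.
\item[\textup{(e)}] All consistent instances have a common value matrix.
\end{itemize}
\end{theorem}
\begin{proof}
To prove that (a) implies (b), suppose that (b) fails. Then \eqref{null} has a nonzero solution. We claim that it has one with $(\alpha,\beta^u)\ne0$. Put $\nu=n-\ell+1$. If $T\nu<n$, the $n$ state rows of $\Gamma_\ell$ are dependent, which gives a solution with $\alpha\ne0$. If $T\nu\ge n$, a nonzero solution with $(\alpha,\beta^u)=0$ would give a nontrivial combination of $\chi,\dots,\chi^{(\ell-1)}$ vanishing to order $\nu$ at every $t_k$. These functions are independent solutions of $\Lambda(\partial)f=0$, so this contradicts \eqref{Rolle}. The claim follows, and Lemmas \ref{le3} and \ref{le4} show that (a) fails.

Clearly (b) implies (c). Assume (c), put $\Theta=H_h^+H_h^\dagger$, and take any consistent instance. In its factorization \eqref{factor}, $\mathcal M_h$ is injective and $\Gamma_h$ is surjective. Injectivity shows that the rows of $H_h^+$ lie in the row space of $H_h$, so $\Theta H_h=H_h^+$. Surjectivity then gives $\Theta\mathcal M_h=\mathcal M_h^+$. Hence every trajectory of the discrete-time system $(A,\bar B,C)$ obeys
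\begin{equation}\label{ARX}
w_{j+h}=\Theta\col(v_j,\dots,v_{j+h-1},w_j,\dots,w_{j+h-1}).
\end{equation}
Apply this to trajectories that are at rest for $h$ steps and then receive a unit pulse. All Markov parameters are determined by $\Theta$, which proves (d).

Finally, Lemma \ref{le1} shows that (d) implies (e) and that (e) implies (a).
\end{proof}

\subsection{Attaining the Bound}
The matrix $H_\ell$ has $T(n-\ell+1)$ columns, so Theorem \ref{thm1} gives a lower bound on $T$. It remains to show that neither the overlap of the windows nor the replica rows, which the input cannot influence, force a larger $T$.

\begin{theorem}\label{thm2}
Under Assumptions \ref{as1} and \ref{as2}, fix any instance of order $n$ and define $T^*$ by \eqref{Tstar}.
\begin{itemize}
\item[\textup{(a)}] If $T<T^*$, then no input and no sampling times give informative data.
\item[\textup{(b)}] If $T\ge T^*$ and $0<t_1<\dots<t_T$ are arbitrary, then the input
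\begin{equation}\label{input}
u_t=\sum_{i=1}^{(m+1)n}\rho_i\cos(\omega_it)
\end{equation}
gives informative data for Lebesgue almost all amplitudes $\rho_i\in\mathbb R^m$ and frequencies $\omega_i\in\mathbb R$.
\end{itemize}
\end{theorem}
\begin{proof}
Assertion (a) follows from the column count above. For (b), put $\nu=n-\ell+1$ and $q=n+m\ell$, so that $T\nu\ge\ell+q$. The $\ell$ replica rows of $\Gamma_\ell$ are fixed. They are independent by \eqref{Rolle}, because $T\nu\ge n$. We first find one input for which the other $q$ rows complete them to an independent set. By Lemma \ref{le2}, the vectors $\xi_{k,0}$ and $z_{k,0},\dots,z_{k,n-1}$ may be prescribed freely.

Omit for the moment the forcing by $\chi$ in \eqref{DT}. The other $q$ rows then form a matrix $\Psi$ with columns
$$\psi_{k,j}=\col(z_{k,j},\dots,z_{k,j+\ell-1},\xi_{k,j}),\qquad0\le j<\nu.$$
For each $k$, these columns are an arbitrary state trajectory of the discrete-time system $(A,B)$ preceded by $\ell$ input delays. That system is controllable by the Hautus test. Given distinct real numbers $\lambda_1,\dots,\lambda_q$, pole placement provides a feedback with closed-loop matrix $V\mathrm{diag}(\lambda_i)V^{-1}$. Given also indices $k_1,\dots,k_q$, choose the initial states so that the $i$-th entry of $V^{-1}\psi_{k,0}$ is one if $k=k_i$ and zero otherwise. The $i$-th row of $V^{-1}\Psi$ is then the vector $e(k_i,\lambda_i)\in\mathbb R^{T\nu}$ that equals $(1,\lambda_i,\dots,\lambda_i^{\nu-1})$ in block $k_i$ and vanishes elsewhere.

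By the Vandermonde determinant, the vectors $e(k,\lambda)$ span $\mathbb R^{T\nu}$ even after finitely many values of $\lambda$ are excluded. We can thus choose the pairs $(k_i,\lambda_i)$ one at a time, with distinct $\lambda_i$, so that each new vector is outside the span of the replica rows and the earlier vectors. This is possible $q$ times because $\ell+q\le T\nu$.

Now restore the forcing by $\chi$ and multiply all prescribed vectors by $\kappa$. The $q$ rows become $\kappa\Psi+\Psi_0$, with $\Psi_0$ independent of $\kappa$. For large $\kappa$, the matrix $\Gamma_\ell$ has full row rank. Hence some maximal minor $\delta(u)$ of $\Gamma_\ell$ is nonzero for some smooth input $u$.

The $q$ rows are continuous affine functions of $u\in C([0,t_T],\mathbb R^m)$. Finite cosine sums are dense in this space, so $\delta$ is nonzero at such a sum. As a function of the amplitudes of that sum, $\delta$ is a nonzero polynomial of degree at most $q$. Select one of its monomials, and set to zero the amplitudes that do not occur in it. The polynomial remains nonzero. Thus $\delta$ is nonzero at a cosine sum with at most $q\le(m+1)n$ terms. On the family \eqref{input}, $\delta$ is therefore a real analytic function of the parameters that does not vanish identically. Its zero set has measure zero, and Theorem \ref{thm1} completes the proof.
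\end{proof}

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{thm2}, the following assertions hold.
\begin{itemize}
\item[\textup{(a)}] If $p=1$, then $T^*=(m+2)n$. For every $p$, $T^*\le\lceil(m+2)n/p\rceil$.
\item[\textup{(b)}] If $2\ell\le n+1$, which is generic for $p\ge2$, then $T^*\le m+3$.
\item[\textup{(c)}] Always $T^*\ge2$, with equality if and only if $(m+3)\ell\le n+2$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), $\ell=n$ when $p=1$, and $n-\ell+1\ge p$ in general. For (b), $n-\ell+1\ge\ell$ and $n-\ell+1>n/2$. Assertion (c) follows directly from \eqref{Tstar}.
\end{proof}

Algorithm \ref{al1} summarizes the construction. It does not need $\ell$. By Theorems \ref{thm1} and \ref{thm2}, its output is correct whenever it stops, and for each instance it stops at $T=T^*$ with probability one.

\begin{algorithm}[ht]
\caption{Optimal Gain from the Least Number of Samples}\label{al1}
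\begin{algorithmic}
\State \textbf{Data Collection:} Fix $0<t_1<t_2<\cdots$. Draw the parameters of \eqref{input} from a distribution with a density, apply this input, and run the standard filter.
\For{$T=1,2,\dots$}
\State Record the sample at $t_T$.
\If{\eqref{test} holds for some $h\in\{1,\dots,n\}$}
\State Compute $\Theta=H_h^+H_h^\dagger$ and a minimal realization $(A,[B,x_0],C)$ of the pulse response of \eqref{ARX}.
\State \Return $\Sigma=S^\top PS$ and $K=R^{-1}(\mathcal B^u)^\top\Sigma$, as in Lemma \ref{le1}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm \ref{al1} passes through a model. By Theorem \ref{thm1}, this costs no samples, since data that determine an optimal gain already determine the model.
\end{remark}

\section{A Lower Bound for Arbitrary Value-Based Methods}\label{sec4}
A method might know the whole input, use another filter, or record integrals in place of samples. This section solves Problem \ref{P2}, which covers these possibilities for methods that return a value matrix. Throughout, $Q\succ0$, and Assumption \ref{as2} is not needed.

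\subsection{What a Value Matrix Determines}

\begin{theorem}\label{thm3}
Let $Q\succ0$, and fix any linear filter and any symmetric matrix $\Sigma$. To each instance $\theta$, of any order, that has $\Sigma$ as a value matrix, one can assign $U_\theta\in O(p)$ such that $U_\theta=U_{\theta'}$ if and only if $\theta$ and $\theta'$ are similar. In particular, if $p=1$, then at most two instances, up to similarity, share a value matrix.
\end{theorem}
\begin{proof}
By polarization and \eqref{XZ},
\begin{equation}\label{polar}
X_i^\top PX_j=Z_i^\top\Sigma Z_j\qquad(i,j\ge0).
\end{equation}
In particular, $B^\top PX_j=(\mathcal B^u)^\top\Sigma Z_j$. Multiply \eqref{ARE} by $X_i^\top$ on the left and $X_j$ on the right. Since $AX_j=X_{j+1}$, we obtain
$$Z_{i+1}^\top\Sigma Z_j+Z_i^\top\Sigma Z_{j+1}+M_i^\top QM_j=Z_i^\top\Sigma\mathcal B^uR^{-1}(\mathcal B^u)^\top\Sigma Z_j.$$
Substituting the recursion for $Z_j$ and completing the square gives the Gram identity
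\begin{equation}\label{Gram}
W_i^\top W_j=Z_i^\top\Xi Z_j\qquad(i,j\ge0),
\end{equation}
where
\begin{align*}
W_j&:=Q^{1/2}M_j+Q^{-1/2}(\mathcal B^y)^\top\Sigma Z_j,\\
\Xi&:=\Sigma\left(\mathcal B^uR^{-1}(\mathcal B^u)^\top+\mathcal B^yQ^{-1}(\mathcal B^y)^\top\right)\Sigma-\mathcal A_s^\top\Sigma-\Sigma\mathcal A_s.
\end{align*}
The matrix $\Xi$ does not depend on the instance, and $Z_j$ depends on it only through $M_0,\dots,M_{j-1}$.

Apply the Gram--Schmidt procedure to the columns of $W_0,W_1,\dots$ in order, skipping dependent columns. If fewer than $p$ vectors result, continue with the columns of $I_p$. Let $U_\theta$ have the resulting $p$ orthonormal vectors as its columns. Similar instances give the same matrix.

Conversely, suppose that $U_\theta=U_{\theta'}$, and use primes for the quantities of $\theta'$. Assume that $M_i=M_i'$ for all $i<j$, which is vacuous for $j=0$. Then $Z_i=Z_i'$ for $i\le j$. By \eqref{Gram}, the matrices $[W_0,\dots,W_j]$ and $[W_0',\dots,W_j']$ have the same Gram matrix. The Gram matrix determines which columns are skipped, and it determines the coordinates of every column in the orthonormal vectors produced. In both cases these vectors are the leading columns of $U_\theta$. Hence $W_j=W_j'$, and therefore $M_j=M_j'$. By induction all Markov parameters agree, so the instances are similar.
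\end{proof}

\subsection{The Exact Number of Measurements}
Fix a monic Hurwitz polynomial $\Lambda$ of degree $n$; for the standard filter, take the one that defines it. Let $c_1$ denote the first row of $C$. Call an instance \emph{regular} if $(A,c_1)$ is observable and $\det(sI-A)$ is coprime to $\Lambda$. Regularity is generic.

\begin{lemma}\label{le5}
Every regular instance is similar to exactly one instance of the form
\begin{equation}\label{normal}
(A_s+b_sc_1,\ B,\ C,\ x_0),
\end{equation}
which depends continuously on it. The triples $(B,C,x_0)$ that occur form an open set $\mathcal X\subset\mathbb R^d$, where $d=(m+p+1)n$.
\end{lemma}
\begin{proof}
For a row vector $c$, write $c(s)=c\col(1,s,\dots,s^{n-1})$. The characteristic polynomial of $A_s+b_sc$ is $\Lambda(s)-c(s)$. The first output row in \eqref{normal} must therefore be the vector $c$ with $c(s)=\Lambda(s)-\det(sI-A)$. By coprimeness, $c(s)$ vanishes at no root of $\Lambda$. The Hautus test shows that $(A_s,c)$, and hence $(A_s+b_sc,c)$, is observable. Two observable single-output pairs with the same characteristic polynomial are related by a unique change of basis, which is computed continuously from their observability matrices. Finally, regularity and Assumption \ref{as1} are open conditions.
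\end{proof}

Two standard facts about dimension will be used. A semialgebraic set that admits an injective semialgebraic map into $O(p)$ has topological dimension at most $p(p-1)/2$ \cite[Sections 2.8 and 9.2]{BCR}. If every fiber of a continuous map from a compact $d$-dimensional cube to $\mathbb R^N$ has topological dimension at most $r$, then $d\le N+r$ \cite[Theorem VI.7]{HW}.

\begin{theorem}\label{thm4}
Let $Q\succ0$, and put
$$N^*=(m+p+1)n-\frac{p(p-1)}2.$$
\begin{itemize}
\item[\textup{(a)}] Fix any linear filter and a nonempty open set $\mathcal U$ of instances of order $n$. Let $\mu:\mathcal U\to\mathbb R^N$ be continuous, and let $\mathcal E$ be any map such that $\mathcal E(\mu(\theta))$ is a value matrix for every $\theta\in\mathcal U$. Then $N\ge N^*$.
\item[\textup{(b)}] For the standard filter, such maps exist with $N=N^*$ on an open dense set $\mathcal U$, with $\mu$ invariant under similarity.
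\end{itemize}
\end{theorem}
\begin{proof}
For (a), the set $\mathcal U$ contains a regular instance. By Lemma \ref{le5}, there is a compact $d$-dimensional cube $\mathcal K\subset\mathcal X$ whose instances lie in $\mathcal U$ after one fixed change of basis. Regard $\mu$ as a continuous map on $\mathcal K$. Distinct points of $\mathcal K$ are not similar.

Each fiber of $\mu$ lies in a set of the form
$$\mathcal F_\Sigma=\{\theta\in\mathcal K:\ \Sigma\text{ is a value matrix for }\theta\}.$$
The solution $P\succ0$ of \eqref{ARE} is a semialgebraic function of $\theta$. By the Cayley--Hamilton theorem for the cascade, only indices below $n+\dim\eta$ matter in \eqref{polar} and in the construction of $U_\theta$. Hence $\mathcal F_\Sigma$ and the map $\theta\mapsto U_\theta$ are semialgebraic. This map is injective by Theorem \ref{thm3}. Every fiber of $\mu$ thus has dimension at most $p(p-1)/2$, and $d\le N+p(p-1)/2$.

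For (b), work in the form \eqref{normal}. In Lemma \ref{le1} we may take the fixed matrices $L=[b_s,0,\dots,0]$ and $F=A_s$, so that $S$ depends only on $(B,x_0)$. Put
$$W=Q^{1/2}C+Q^{-1/2}L^\top P\in\mathbb R^{p\times n}.$$
Substituting $A=A_s+LC$ into \eqref{ARE} gives
\begin{equation}\label{ARE2}
A_s^\top P+PA_s+W^\top W-P\left(BR^{-1}B^\top+LQ^{-1}L^\top\right)P=0.
\end{equation}
For given $B$ and $W^\top W$, this Riccati equation has a unique positive semidefinite solution, because $A_s$ is Hurwitz. Thus $(B,x_0,W^\top W)$ determines the value matrix $S^\top PS$.

Moreover, $(B,W)$ determines $P$ and then $C$. The continuous map $(B,C,x_0)\mapsto(B,W,x_0)$ from $\mathcal X$ to $\mathbb R^d$ is therefore injective, and it is open by invariance of domain. It follows that the first $p$ columns of $W$ are independent on an open dense subset of $\mathcal X$. On this subset, factor $W=U\widetilde W$, where $U\in O(p)$ and $\widetilde W$ is upper triangular with positive diagonal. The factor $\widetilde W$ is continuous, satisfies $\widetilde W^\top\widetilde W=W^\top W$, and has $pn-p(p-1)/2$ entries on or above its diagonal.

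Let $\mathcal U$ consist of the regular instances whose form \eqref{normal} lies in this subset. Let $\mu$ list those entries of $\widetilde W$ together with the entries of $B$ and $x_0$ in that form. These $N^*$ numbers determine a value matrix.
\end{proof}

\begin{remark}
Assertion (b) shows that the constant in (a) is exact. It does not claim that a physical experiment realizes this particular map $\mu$.
\end{remark}

\begin{corollary}\label{cor2}
Let $Q\succ0$, and use the standard filter with a fixed input and fixed sampling times, all known to the method. If the method returns a value matrix from $T$ samples on a nonempty open set of instances of order $n$, then
\begin{equation}\label{known}
T\ge\frac{(m+p+1)n-p(p-1)/2}{p(n+1)}.
\end{equation}
\end{corollary}
\begin{proof}
The only entries of the data that depend on the instance are the $Tp(n+1)$ entries of the vectors $w_{k,j}$, and they depend on it continuously. Apply Theorem \ref{thm4}(a).
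\end{proof}

\section{Further Discussion}\label{sec5}
This section compares the two lower bounds and states what they leave open.

\textbf{Knowledge of the input.} Fix $m$ and $p\ge2$, and let $n\to\infty$. For generic plants, the fraction in \eqref{Tstar} tends to $(m+p+1)/(p-1)$, while the right side of \eqref{known} tends to $(m+p+1)/p$. Before rounding, full knowledge of the input can thus improve the sample count of a value-based method by an asymptotic factor of at most $p/(p-1)$. For $p=1$ the bounds are far apart, and the optimality of $(m+2)n$ is asserted only for methods that see nothing but the samples.

\textbf{Gains and value matrices.} Theorem \ref{thm4}(a) does not extend to methods that return only a gain. In the form \eqref{normal}, the optimal gain $K_xS$ is determined by the $(2m+1)n$ entries of $(B,x_0,K_x)$. This is fewer than $N^*$ when $(p-m)n>p(p-1)/2$. With many outputs, a gain can therefore be described far more briefly than a value matrix. Theorem \ref{thm1} shows that a method using only the samples cannot profit from this.

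\textbf{Complex poles and noise.} Section \ref{sec3} remains valid for complex filter poles whenever the bound \eqref{Rolle} holds on an interval containing the sampling times. The sufficiency of the test \eqref{test} does not use that bound at all. All results concern exact data, and no claim is made about the conditioning of $H_h$ at the minimal sample count.

\section{Examples}\label{sec6}
The examples below are evaluations of the formulas and can be checked by hand.

\subsection{Sample Counts}
Table \ref{ta1} compares the sample counts. Its first two rows have the dimensions of the experiments in \cite[Section 6]{Source}. For the controllable two-output plant there, the rows of $C$ span the first two coordinates and the upper right $2\times2$ block of $A$ is nonsingular, so $\ell=2$. Four samples then replace sixteen. In the last row, two samples replace four hundred, and \eqref{known} shows that knowledge of the input would not allow a value-based method to use fewer.

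\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$(n,m,p,\ell)$&Requirement of \cite{Source}&Exact minimum \eqref{Tstar}&Bound \eqref{known}, rounded up\\\hline
$(2,1,1,2)$&$6$&$6$&$2$\\\hline
$(4,2,2,2)$&$16$&$4$&$2$\\\hline
$(100,2,2,50)$&$400$&$5$&$3$\\\hline
$(100,2,5,20)$&$400$&$2$&$2$\\\hline
\end{tabular}
\caption{Numbers of Samples of the Standard Filter.}\label{ta1}
\end{table}

\subsection{Two Plants with One Value Matrix}\label{sec6_2}
Let $n=m=p=1$, $Q=R=1$ and $\Lambda(s)=s+1$. Consider
$$(A,B,C)=(0,1,1)\qquad\text{and}\qquad(A,B,C)=(-4,1,-3),$$
with the same initial state $x_0$. In both cases $P=1$ solves \eqref{ARE}, and $\dot x=-x+u+y$. Hence both have $S=[1,1,x_0]$, the value matrix $S^\top S$, and the optimal gain $S$. The bound of two instances in Theorem \ref{thm3} is attained, and no third instance of any order has this value matrix.

\section{Conclusion}\label{sec7}
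For noise-free samples of the standard filter with real poles, this paper has found the exact number that determines an optimal gain when the input between samples is not used. The requirement $(m+2)n$ of \cite{Source} is optimal for every single-output plant, and it drops to at most $m+3$ for generic multi-output plants. For a positive definite output weight and any linear filter, a value matrix determines the plant and initial state up to $p(p-1)/2$ parameters, which gives a sharp bound on continuous measurements.

Two questions remain: the exact sample count when the whole input is known, and the number of additional samples needed to reach a prescribed accuracy under noise.

\end{document}
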